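# How slowly can orthogonal subsets of convex sets decay?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal subsets with norms of order $n^{-1/\gamma}$ give lower bounds on covering numbers of symmetric convex sets in Hilbert spaces. The reach of this method is investigated. For sets with covering numbers of order $\varepsilon^{-\beta}$ whose symmetric convex hulls have the largest possible entropy, the best available exponent $\gamma$ is shown to range exactly over $[2\beta/(\beta+2),\beta]$, even when near orthogonality is allowed. Finite orthogonal subsets with exponent $\gamma$ need not yield an infinite orthogonal sequence with exponent above $\gamma(\gamma+2)/(2\gamma+2)$. For $\gamma\ge 3/2$, this value is within $0.09$ of an exponent that is always attainable. For perceptrons on the $d$-dimensional cube, with $d$ fixed, an orthonormal basis is constructed whose variation with respect to half-spaces grows at the slowest possible rate $n^{1/(2d)}$. The exact trade-off between variation and supremum norm of orthonormal sequences is also found.

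*Keywords:* Symmetric convex hulls; Covering numbers; Slowly decaying orthogonal sets; Variation with respect to half-spaces; Random matrices

## 1. Introduction

Lower bounds on covering numbers limit what can be achieved in approximation and learning. For a convex subset of a Hilbert space, they are usually obtained by finding many long orthogonal vectors in the set. Barron [3] and Makovoz [12] used such vectors for perceptron networks, and Kůrková and Sanguineti [11] turned the idea into a general method. They showed that if a symmetric convex set contains, for every $n$, $n$ orthogonal elements with norms of order $n^{-1/\gamma}$, then its entropy is at least of order $\varepsilon^{-2\gamma/(\gamma+2)}$. For the symmetric convex hull of a set with covering numbers of order $\varepsilon^{-\beta}$, this meets the upper bound from [2,5] when $\gamma=\beta$.

For half-spaces in dimension $d$ one has $\beta=2d$, while the sines used in [11] have $\gamma=d$. The matching entropy bound was later proved by Siegel and Xu [15], using finite families of ridge functions that are nearly orthogonal in a weighted space. We address three questions that these works leave open.

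The first is whether a hull of maximal entropy must contain orthogonal subsets that witness it. We show that it always contains an orthogonal sequence with $\gamma=2\beta/(\beta+2)$, and that nothing more can be guaranteed, even for nearly orthogonal subsets. In the worst case the method certifies the entropy exponent $\beta/(\beta+1)$, whereas the true one is $2\beta/(\beta+2)$.

The second concerns the two kinds of subsets considered in [11]: one infinite orthogonal sequence, or unrelated finite orthogonal sets. We show that they are not interchangeable. For large $\gamma$, passing from the latter to the former reduces the exponent in the worst case to $(\gamma+1)/2+O(1/\gamma)$. Our two bounds on this exponent do not coincide exactly.

The third is how far the sines can be improved. We construct an exactly orthogonal infinite sequence with $\gamma=2d$ for Lebesgue measure on the cube, and we show that $\gamma=d$ is optimal among uniformly bounded orthonormal systems.

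Several tools are borrowed. The first example uses random matrices of the kind introduced by Kashin [9]. The second follows Gluskin's scheme [8] of playing a net against a small probability. The functions in the third are periodic relatives of Donoho's orthonormal ridgelets [6], built with Meyer's window [13]. The lower bounds for them have one-variable prototypes in the work of Rudin [14].

Section 2 fixes notation. Section 3 states the results for general convex sets, and Section 4 proves them. Sections 5 and 6 treat perceptrons and rates of approximation. Section 7 lists what remains open.

## 2. Preliminaries

Throughout, $(X,\|.\|)$ is a real Hilbert space and $B_\delta$ is its closed ball of radius $\delta$ centered at $0$. By $\mathcal N(G,\varepsilon)$ we denote the least number of closed balls of radius $\varepsilon$, centered in $G$, that cover $G$. Its logarithm is the *entropy* of $G$.

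We write $a\preceq b$ if $a\le Cb$ for all small $\varepsilon$ (or all large $n$), and $a\sim b$ if also $b\preceq a$. The positive constants $c,C$ may change from line to line. They may depend on the fixed sets, exponents, and dimension $d$, but not on $n$ or $\varepsilon$.

For a bounded set $G$, the *$G$-variation* $\|.\|_G$ is the Minkowski functional of
$$B_1(\|.\|_G)=\mathrm{cl\,conv}(G\cup -G).$$
For a matrix, $\|.\|$, $\|.\|_{HS}$, and $\|.\|_{tr}$ are the operator, Hilbert–Schmidt, and trace norms.

**Definition 2.1.** Let $\gamma>0$. A set $F$ contains *$\gamma$-slow orthogonal sets* if there is $t>0$ such that, for every $n$, it contains $n$ orthogonal elements with norms at least $tn^{-1/\gamma}$. It contains a *$\gamma$-slow orthogonal sequence* if it contains an orthogonal sequence $\{f_n\}$ with $\|f_n\|\ge tn^{-1/\gamma}$ for some $t>0$.

Up to scaling, these are the slowly decaying sets of [11]. If a symmetric convex set $F$ contains $\gamma$-slow orthogonal sets, then by [11, Corollary 3.11]
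$$\log\mathcal N(F,\varepsilon)\succeq \varepsilon^{-2\gamma/(\gamma+2)}. \tag{1}$$
If $\mathcal N(G,\varepsilon)\preceq\varepsilon^{-\beta}$, then by [5, Proposition 5.1]
$$\log\mathcal N(B_1(\|.\|_G),\varepsilon)\preceq \varepsilon^{-2\beta/(\beta+2)}. \tag{2}$$

**Definition 2.2.** A finite set $\{f_1,\dots,f_n\}$ of nonzero elements is *$\Lambda$-Bessel* if the Gram matrix of the vectors $f_i/\|f_i\|$ has norm at most $\Lambda$.

Orthogonal sets are $1$-Bessel. By Gershgorin's theorem, the nearly orthogonal sets of [11, Lemma 4.2] are $2$-Bessel, and so are all sets with diagonally dominant Gram matrices.

## 3. Limits of the lower bounds

We begin with a weak converse of (1). It is a variant of Carl's inequality [4] for Gelfand widths.

**Proposition 3.1.** *Let $F$ be a bounded symmetric convex set with $\log\mathcal N(F,\varepsilon)\sim\varepsilon^{-\alpha}$, where $\alpha>0$. Then $F$ contains an $\alpha$-slow orthogonal sequence.*

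The next theorem shows that this cannot be improved, even for hulls that attain (2).

**Theorem 3.2.** *Let $\beta>0$, $\alpha=2\beta/(\beta+2)$, and $\alpha\le\gamma\le\beta$. There is a precompact set $G\subset\ell_2$ such that $F=B_1(\|.\|_G)$ has the following properties:*

(i) *$\mathcal N(G,\varepsilon)\sim\varepsilon^{-\beta}$ and $\log\mathcal N(F,\varepsilon)\sim\varepsilon^{-\alpha}$;*

(ii) *$F$ contains a $\gamma$-slow orthogonal sequence;*

(iii) *for all $r,\Lambda\ge1$, every $\Lambda$-Bessel subset of $F$ whose elements have norms at least $1/r$ has at most $C\Lambda r^\gamma$ elements, with $C$ independent of $r$ and $\Lambda$.*

For any $G$ satisfying (i), the supremum of the exponents of slow orthogonal sets in $F$ is at least $\alpha$ by Proposition 3.1 and at most $\beta$ by (1). So Theorem 3.2 realizes all its possible values. For $\gamma=\alpha$, estimate (1) gives only $\varepsilon^{-\beta/(\beta+1)}$.

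To compare the two notions in Definition 2.1, let
$$\gamma_-=\frac{\gamma-1+\sqrt{\gamma^2+6\gamma+1}}{4},\qquad \gamma_+=\frac{\gamma(\gamma+2)}{2\gamma+2}.$$

**Theorem 3.3.** (i) *Let $\gamma\ge3/2$. Every bounded closed symmetric convex set containing $\gamma$-slow orthogonal sets contains a $\gamma_-$-slow orthogonal sequence.*

(ii) *For every $\gamma>0$ there is a subset $G$ of a Hilbert space such that $\mathcal N(G,\varepsilon)\sim\varepsilon^{-\gamma}$ and $G$ contains $\gamma$-slow orthogonal sets, but $B_1(\|.\|_G)$ contains no $\gamma'$-slow orthogonal sequence with $\gamma'>\gamma_+$.*

One has
$$\gamma_-=\frac{\gamma+1}2-\frac1{2\gamma_-+2},\qquad \gamma_+=\frac{\gamma+1}2-\frac1{2\gamma+2}.$$
As $\gamma_->\gamma/2$, it follows that
$$\gamma_+-\gamma_-<\frac{\gamma}{2(\gamma+1)(\gamma+2)}<0.09.$$

**Example 3.4.** For $\gamma=4$, an orthogonal sequence with exponent $2.35$ always exists, while one with exponent greater than $2.4$ need not exist.

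## 4. Proofs of the bounds

**Proof of Proposition 3.1.** Let $L$ be a closed subspace of codimension at most $n$, and suppose that $F\cap L\subset B_\delta$. Fix $K\ge1$ and put $D=F\cap B_{K\delta}$. Then $F$ is covered by $\mathcal N(F,2K\delta)$ translates of $2D$.

Let $\pi:X\to X/L$ be the quotient map. By comparing volumes in the span of $\pi D$, we find at most $(3K)^n$ points $z_i\in D$ such that the sets $\pi z_i+K^{-1}\pi D$ cover $\pi D$. So for every $z\in D$ there are $i$ and $y\in D$ with $z-z_i-y/K\in L\cap3F$. Hence $\|z-z_i\|\le4\delta$. After moving the centers into $F$, we get
$$\ln\mathcal N(F,16\delta)\le\ln\mathcal N(F,2K\delta)+n\ln(3K).$$
For a sufficiently large constant $K$ and all small $\delta$, the hypothesis now gives $\delta^{-\alpha}\le Cn$.

Thus there is $t>0$ such that every closed subspace of codimension at most $n$ contains an element of $F$ with norm greater than $tn^{-1/\alpha}$. Choose $f_n$ to be such an element orthogonal to $f_1,\dots,f_{n-1}$. □

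For Theorem 3.2 we need a standard consequence of the restricted isometry property.

**Lemma 4.1.** *Let $1\le k\le N$ and $\rho^2=\ln(eN/k)/k$. There is a $k\times N$ matrix $A$, with columns of norm at most $2$, such that for all $x\in\mathbb R^N$*
$$\|Ax\|_2^2\le C(\|x\|_2^2+\rho^2\|x\|_1^2),\qquad \|x\|_2^2\le C(\|Ax\|_2^2+\rho^2\|x\|_1^2),$$
*where $C$ is an absolute constant.*

**Proof.** By [7, Theorem 9.2], if $k\ge C\ell\ln(eN/\ell)$, there is a $k\times N$ matrix with $\frac12\|x\|_2\le\|Ax\|_2\le2\|x\|_2$ for all $x$ having at most $\ell$ nonzero coordinates. This applies to $\ell=\lfloor c/\rho^2\rfloor$ with a small absolute constant $c$, unless $\ell=0$. In that case $A=0$ works.

Split $x=x_0+x_1+\cdots$ into blocks of $\ell$ coordinates, in order of decreasing magnitude. Then $\sum_{i\ge1}\|x_i\|_2\le\ell^{-1/2}\|x\|_1$. Both estimates follow from the triangle inequality. □

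**Proof of Theorem 3.2.** Put $b=1/\beta$, so that $2/\alpha=2b+1$. For $1\le i\le j$, let $A_{j,i}$ be the matrix from Lemma 4.1 with $N=2^j$ and $k=2^{j-i}$. For it, $\rho^2\le2i\,2^{i-j}$. Define
$$T_jx=\Big(x,\ A_{j,1}x,\ \tfrac12A_{j,2}x,\ \dots,\ \tfrac1jA_{j,j}x\Big),\qquad x\in\mathbb R^{2^j}.$$
This maps into a Euclidean space $X_j$ of dimension less than $2^{j+1}$, and $\|x\|_2\le\|T_jx\|\le3\|x\|_1$.

Let $X_0=\ell_2$ and $X=\bigoplus_{j\ge0}X_j$. Let $G$ consist of the vectors $n^{-1/\gamma}e_n\in X_0$ and the vectors $2^{-jb}T_je_\iota\in X_j$, where $j\ge1$ and $1\le\iota\le2^j$.

Property (ii) is immediate. Only $O(\varepsilon^{-\beta})$ elements of $G$ have norm greater than $\varepsilon$, and the $2^j$ elements in $X_j$ are $2^{-jb}$-separated. So $\mathcal N(G,\varepsilon)\sim\varepsilon^{-\beta}$. The orthogonal projection onto the first blocks of the spaces $X_j$ maps $F$ onto a set containing a $\beta$-slow orthogonal sequence. As projections do not increase covering numbers, (1) and (2) give (i).

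To prove (iii), let $P_{j,i}$ be the projection of $X_j$ onto the blocks corresponding to $A_{j,i},\dots,A_{j,j}$. Its rank is less than $2^{j-i+1}$. Apply the first estimate of Lemma 4.1 to the matrices $A_{j,i'}$ with $i'<i$, and then the second estimate to $A_{j,i}$. Since $\sum i'^{-2}<\infty$, we obtain
$$\|T_jx\|^2\le C_1\big(i^2\|P_{j,i}T_jx\|^2+i\,2^{i-j}\|x\|_1^2\big). \tag{3}$$

Fix an integer $J\ge1$. We define a positive operator $Q=\bigoplus Q_j$ of finite rank. Let $Q_0$ be the projection onto the first $2^J$ coordinates, and let $Q_j$ be the identity for $1\le j\le J$. For $j=J+q$ with $q\ge1$, put $i=q+\lceil bq\rceil$ and distinguish two cases.

- If $i\le j$, let $Q_j=C_1i^2P_{j,i}$. Then $\operatorname{tr}Q_j\le Cq^22^{J-bq}$, and $2^{-2jb}\,i\,2^{i-j}\le Cq2^{-bq}2^{-2J/\alpha}$.
- If $i>j$, let $Q_j=0$. Then $bq>J$, and so $2^{-2jb}\le2^{-2J/\alpha}$.

Thus $\operatorname{tr}Q\le C2^J$. Let $f_j\in X_j$ be a linear combination of elements of $G$ with coefficient vector $x$. By (3), the bound $\|T_jx\|\le3\|x\|_1$, and $\gamma\ge\alpha$, we have for every $j\ge0$
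$$\|f_j\|^2\le\langle Q_jf_j,f_j\rangle+C2^{-2J/\gamma}\|x\|_1^2.$$
Summing over $j$ and passing to the closure gives
$$\|f\|^2\le\langle Qf,f\rangle+C_22^{-2J/\gamma}\qquad\text{for all }f\in F. \tag{4}$$

Take the least $J\ge1$ with $C_22^{-2J/\gamma}r^2\le\frac12$. Let $u_1,\dots,u_n$ be the normalized elements of a set as in (iii). By (4), $\langle Qu_i,u_i\rangle\ge\frac12$ for every $i$. Hence
$$\frac n2\le\sum_i\langle Qu_i,u_i\rangle\le\Lambda\operatorname{tr}Q\le C\Lambda r^\gamma.\qquad\square$$

**Proof of Theorem 3.3(i).** Put $g=1/\gamma$, $h=1/\gamma_-$, and $p=h/g$. Then $h\le1$, and $p=(2+h)/(1+h)\in[3/2,2)$. It follows that
$$g+1-\frac p2<h,\qquad h+1-\frac p2=\frac{h(1+p)}2. \tag{5}$$
After scaling the set $F$, for every $N$ there are orthonormal vectors $e_1,\dots,e_N$ with $\|e_i\|_F\le N^g$. We construct an orthonormal sequence whose $n$th term has $F$-variation at most $Cn^h$.

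Suppose that $m$ terms have been chosen and that their span $U$ satisfies
$$\|u\|_F\le C_0m^{g+1/2}\|u\|\quad(u\in U),\qquad\text{where } C_0=2\cdot160^{g+1/2}. \tag{6}$$
We start from one of the given orthonormal sets, with $m$ large. Let $N=\lceil m^p\rceil$, take $e_1,\dots,e_N$ as above, and let $y_i$ be the projection of $e_i$ onto $U$.

*Step 1: selection.* We have $\sum y_i\otimes y_i\le\mathrm{Id}$ on $U$. So at least $N/2$ indices satisfy $\|y_i\|^2\le2m/N$. Keep each of these independently with probability $1/16$, obtaining a set $S$.

We use the matrix Chernoff inequality [16]. For independent positive $m\times m$ matrices with norms at most $R$, whose sum has expectation of norm at most $\mu$, the norm of the sum exceeds $t\ge e\mu$ with probability at most $m(e\mu/t)^{t/R}$. For $\mu=1/16$ and $t=1/4$ this bound is $m(e/4)^{N/(8m)}$, which tends to zero. So we can fix $S$ with
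$$|S|\ge N/40,\qquad \sum_{i\in S}y_i\otimes y_i\le\tfrac14\mathrm{Id}. \tag{7}$$

*Step 2: projections.* Let $D\subset S$ with $|D|\le|S|/2$. Let $E_D$ be the span of $\{e_l:l\in D\}$, let $P_D$ be the projection onto it, and put $M=\mathrm{Id}-\sum_{l\in D}y_l\otimes y_l$ on $U$. For $i\in S\setminus D$, the projection of $e_i$ onto $U+E_D$ is
$$z_i=(\mathrm{Id}-P_D)M^{-1}y_i,\qquad\text{and}\qquad \|z_i\|\le\|M^{-1}y_i\|\le2\sqrt{m/N}.$$
By (5) and (6), $\|M^{-1}y_i\|_F\le N^g$ for large $m$. For each $l\in D$,
$$\sum_{i\in S}\langle y_l,M^{-1}y_i\rangle^2\le\|M^{-1}y_l\|^2\le4m/N.$$
Hence $\sum_{i\in S}\sum_{l\in D}|\langle e_l,M^{-1}y_i\rangle|\le2|D|\sqrt m$. By Markov's inequality, at least $N/160$ indices $i\in S\setminus D$ satisfy
$$\|z_i\|_F\le N^g\big(1+320|D|\sqrt m/N\big). \tag{8}$$
Call these indices good for $D$.

*Step 3: new terms.* Start with $D=\emptyset$. Repeatedly take a good index $i$, record the normalized vector $e_i-z_i$, and add $i$ to $D$. Stop when $|D|=n_1=\lceil\sqrt{mN}\rceil$. This gives orthonormal vectors $w_1,\dots,w_{n_1}\perp U$ with
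$$\|w_n\|_F\le CN^g(1+n\sqrt m/N).$$
We set aside $w_1,\dots,w_m$. Their variations are at most $CN^g$, because $N\ge m^{3/2}$.

For the final $D$, let $\mathcal J$ be an isometry from the $m$-dimensional space $(\mathrm{Id}-P_D)U$ onto the span of $w_1,\dots,w_m$. For every good $i$ put
$$v_i=e_i-z_i+\mathcal Jz_i.$$
The vectors $e_i-z_i$ are orthogonal to $U+E_D$ and have inner products $\delta_{ii'}-\langle z_i,z_{i'}\rangle$. So the $v_i$ are orthonormal. They are orthogonal to $U$ and to $w_{m+1},\dots,w_{n_1}$. By (8) and $\|\mathcal Jz_i\|_F\le CN^g\sqrt m\,\|z_i\|$, we have $\|v_i\|_F\le CN^gm/\sqrt N$.

Append $w_{m+1},\dots,w_{n_1}$ and then the $v_i$ to the sequence. We have $N^g\le Cm^h$, and (5) gives $N^gm/\sqrt N\le Cn_1^h$. Since $h\le1$, the term in position $n$ has variation at most $Cn^h$.

*Step 4: the induction hypothesis.* The new number of terms is $m'\ge N/160$, and their span lies in $U+E_S$. If $x=u+e$ with $u\in U$ and $e\in E_S$, then (7) gives $\|u\|^2+\|e\|^2\le2\|x\|^2$. So for large $m$,
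$$\|x\|_F\le\sqrt2\,(C_0m^{g+1/2}+N^{g+1/2})\|x\|\le2N^{g+1/2}\|x\|.$$
This is (6) for $m'$. □

The counterexample rests on the following estimate. A standard Gaussian matrix is one with independent $N(0,1)$ entries. We use the bound $\mathbb E\|\Gamma\|\le\sqrt p+\sqrt q$ for a $p\times q$ matrix of this kind, and Gaussian concentration for Lipschitz functions [7, Chapters 8 and 9].

**Lemma 4.2.** *Let $A$ and $B$ be matrices with $n$ columns, each having at least $2r$ singular values not smaller than $\tau>0$. Let $\Gamma$ be a standard Gaussian matrix of compatible size. For every $n\times n$ matrix $M$,*
$$\mathbb P\Big(\|M+A^T\Gamma B+B^T\Gamma^TA\|_{tr}\le\tau^2r^{3/2}/7\Big)\le e^{-r^2/80}.$$

**Proof.** Choose an $r$-dimensional subspace $E_2$ on which $\|Bx\|\ge\tau\|x\|$. Inside a $2r$-dimensional subspace on which $\|Ax\|\ge\tau\|x\|$, choose an $r$-dimensional subspace $E_1$ with $BE_1\perp BE_2$. Let the columns of $S_i$ form an orthonormal basis of $E_i$.

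Multiplying by $S_1^T$ on the left and $S_2$ on the right does not increase the trace norm, and gives
$$S_1^TMS_2+(AS_1)^T\Gamma BS_2+(\Gamma BS_1)^TAS_2.$$
The matrices $\Gamma BS_1$ and $\Gamma BS_2$ are independent. Condition on the former. By the polar decompositions of $AS_1$ and $BS_2$, the trace norm is at least $\tau^2\|\Gamma_0+M_0\|_{tr}$, where $\Gamma_0$ is a standard Gaussian $r\times r$ matrix and $M_0$ is fixed.

By Anderson's inequality [1], translating a symmetric convex set does not increase its Gaussian measure. So it suffices to treat $M_0=0$. From $\|\Gamma_0\|_{HS}^2\le\|\Gamma_0\|\,\|\Gamma_0\|_{tr}$ and the Cauchy–Schwarz inequality,
$$\mathbb E\|\Gamma_0\|_{tr}\ge\frac{(\mathbb E\|\Gamma_0\|_{HS})^2}{\mathbb E\|\Gamma_0\|}\ge\frac{2r^2/\pi}{2\sqrt r}=\frac{r^{3/2}}\pi.$$
The trace norm is $\sqrt r$-Lipschitz with respect to $\|.\|_{HS}$. So it is at most $r^{3/2}/(2\pi)$ with probability at most $e^{-r^2/(8\pi^2)}$. □

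**Proof of Theorem 3.3(ii).** Put $g=1/\gamma$. Let $\mathcal I$ be a disjoint union of *levels* $\mathcal I_j$, $j\ge1$, with $|\mathcal I_j|=2^j$. For a vector or matrix $Z$ with rows indexed by $\mathcal I$, let $Z^{(j)}$ be its part in level $j$.

*Step 1: the set.* Let $W$ be the symmetric matrix with zero diagonal blocks and independent blocks $W_{jl}=\sigma_l\Gamma_{jl}$ for $j<l$. Here $\Gamma_{jl}$ is standard Gaussian and $\sigma_l=\kappa\, l^{-3}2^{-l/2}$. Since $\sum_{j<l}\mathbb E\|W_{jl}\|\le2\kappa\sum l^{-2}$, for a small constant $\kappa$ we have $\|W\|\le\frac12$ with probability at least $\frac12$.

On this event, let $X$ be $\ell_2(\mathcal I)$ with the inner product $x^T(\mathrm{Id}+W)y$, and let
$$G=\{2^{-jg}e_\iota:\ j\ge1,\ \iota\in\mathcal I_j\}.$$
Each level of $G$ is orthogonal, and $\mathcal N(G,\varepsilon)\sim\varepsilon^{-\gamma}$. Moreover $\|x\|_G=\sum_j2^{jg}\|x^{(j)}\|_1$. All matrix norms and singular values below refer to the standard inner product.

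*Step 2: an event of probability one.* Fix a rational $h$ with $g<h<1/\gamma_+=2g(g+1)/(2g+1)$. Then
$$h-g<\frac12,\qquad h-g+\frac12<\frac32-\frac h{2g}. \tag{9}$$
Let $\eta>0$ be sufficiently small in terms of $g$ and $h$. For $m$ a power of two, put
$$K=\lceil m^{1-\eta}\rceil,\qquad r=\lceil m^{1-\eta/4}\rceil,\qquad\tau=m^{-\eta}.$$

Let $\mathcal S_m$ consist of the vectors with at most $3K$ nonzero coordinates, which all lie in levels with $2^{jg}\le K^{g+1/2}$ and are multiples of $m^{-g-2}$ in $[-2,2]$. Then $\ln|\mathcal S_m|\le CK\ln m$.

Call a matrix $Z'$ with $3m$ columns *split* if there are levels $j<l$, with $2^{lg}\le(2m)^{h+\eta}$, such that both $Z'^{(j)}$ and $Z'^{(l)}$ have at least $2r$ singular values not smaller than $\tau$.

Fix a split $Z'$ with columns in $\mathcal S_m$. Condition on all blocks except $W_{jl}$ and apply Lemma 4.2. For large $m$, with probability at least $1-e^{-r^2/80}$,
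$$\|Z'^T(\mathrm{Id}+W)Z'-\mathrm{Id}\|_{tr}\ge\sigma_l\tau^2r^{3/2}/7\ge m^{3/2-h/(2g)-O(\eta)}. \tag{10}$$
There are at most $\exp(Cm^{2-\eta}\ln m)$ such matrices, while $r^2\ge m^{2-\eta/2}$. By the Borel–Cantelli lemma, almost surely (10) holds for all of them once $m$ is large. Fix $W$ with $\|W\|\le\frac12$ for which this is true for every rational $h$ as above.

*Step 3: an orthogonal sequence must change level.* Suppose that there is a $\gamma'$-slow orthogonal sequence with $\gamma'>\gamma_+$. Then for one of these $h$ there is an orthonormal sequence $\{u_n\}$ in $X$ with $\|u_n\|_G\le Cn^h$.

Let $Y_m$ have the columns $u_n$, $m<n\le2m$. Its singular values lie in $[\sqrt{2/3},\sqrt2]$. In each column, the levels with $2^{jg}>m^{h+\eta}$ have total norm $O(m^{-\eta})$. So one of the remaining $O(\ln m)$ levels, say $l(m)$, satisfies
$$\|Y_m^{(l(m))}\|_{HS}^2\ge cm/\ln m.$$
This block has norm at most $\sqrt2$. Hence it has at least $c'm/\ln m$ singular values not smaller than $c'/\sqrt{\ln m}$.

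In particular $l(m)\to\infty$, so $l(m)\ne l(2m)$ for infinitely many powers of two. Take a large such $m$ and let $Z=[Y_m\ Y_{2m}]$. In each of the levels $l(m)$ and $l(2m)$, the block of $Z$ has at least $3r$ singular values not smaller than $2\tau$.

*Step 4: discretization.* Each column of $Z$ has $G$-variation at most $V=Cm^h$. Modify it as follows:

1. Delete the levels with $2^{jg}>K^{g+1/2}$.
2. Among the remaining coordinates in levels with $2^j>K$, keep only the $K$ largest in magnitude. These levels have total $\ell_1$-norm at most $VK^{-g}$.
3. Round all coordinates towards zero to multiples of $m^{-g-2}$.

Each operation changes the column by at most $VK^{-g-1/2}$ in $\ell_2$, and the result lies in $\mathcal S_m$. The resulting matrix $Z'$ satisfies
$$\Delta:=\|Z-Z'\|_{HS}\le Cm^{h-g+\eta(g+1/2)}.$$

By (9), $\Delta^2/\tau^2\le r$ for small $\eta$ and large $m$. So $Z-Z'$ has at most $r$ singular values greater than $\tau$. By Weyl's inequalities, $Z'$ is split.

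On the other hand, $Z^T(\mathrm{Id}+W)Z=\mathrm{Id}$ and $\|Z\|_{HS}\le\sqrt{6m}$. Using $\|A^TB\|_{tr}\le\|A\|_{HS}\|B\|_{HS}$, we get
$$\|Z'^T(\mathrm{Id}+W)Z'-\mathrm{Id}\|_{tr}\le C(\Delta\sqrt m+\Delta^2)\le Cm^{h-g+1/2+O(\eta)}.$$
By (9), this contradicts (10) when $\eta$ is small. □

## 5. Application to neurocomputing

Let $d\ge2$, let $\vartheta$ be the Heaviside function, and let
$$H_d=\{\vartheta(a\cdot x+b):a\in\mathbb R^d,\ b\in\mathbb R\}\subset\mathcal L_2([0,1]^d).$$
By [10, Propositions 3.3 and 3.4], perceptrons with any continuous non-decreasing sigmoidal activation generate the same variation as $H_d$. So the next theorem applies to them too.

**Theorem 5.1.** *The following statements hold in $\mathcal L_2([0,1]^d)$, with constants depending only on $d$.*

(i) *If $\phi_1,\dots,\phi_n$ are orthonormal and $\|\phi_i\|_{H_d}\le V$ for all $i$, then $V\ge cn^{1/(2d)}$. If also $\|\phi_i\|_\infty\le M$ for all $i$, then $VM\ge cn^{1/d}$.*

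(ii) *For every $\mu\in[0,1/(2d)]$ there is an infinite orthonormal sequence of trigonometric polynomials with*
$$\|\phi_n\|_\infty\le Cn^\mu,\qquad\|\phi_n\|_{H_d}\le Cn^{1/d-\mu}.$$

(iii) *There is an orthonormal basis with $\|\phi_n\|_{H_d}\sim n^{1/(2d)}$.*

Thus, for $\lambda,\mu\ge0$, an orthonormal sequence with variations $O(n^\lambda)$ and supremum norms $O(n^\mu)$ exists exactly when $\lambda\ge1/(2d)$ and $\lambda+\mu\ge1/d$.

**Proof.** (i) For $n=1$ we have $V,M\ge1$. For $n\ge2$, let $q=\lfloor(n/2)^{1/d}\rfloor$. Let $P$ be the projection onto functions that are constant on each of $q^d$ equal subcubes. A hyperplane meets at most $Cq^{d-1}$ subcubes. So for $f\in H_d$, and hence for $f\in B_1(\|.\|_{H_d})$,
$$\|f-Pf\|_1\le C/q,\qquad\|f-Pf\|_2^2\le C/q.$$
Since $\sum_i\|P\phi_i\|_2^2\le q^d\le n/2$, some $\phi=\phi_i$ satisfies
$$\tfrac12\le\|\phi-P\phi\|_2^2=\langle\phi,\phi-P\phi\rangle.$$
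This quantity is at most $CV^2/q$, and also at most $CMV/q$.

(ii) Write $\mathrm e(y)=\exp(2\pi\mathrm iy)$ and $x=(x',x_d)$. Fix a real smooth function $\omega$ supported in $[-1,1]$ with $\sum_{m\in\mathbb Z}\omega(t+m)^2=1$ for all $t$. Put
$$\Psi_t(y)=\sum_{m\in\mathbb Z}\omega(m-t)\mathrm e(my).$$
Then $|\Psi_t|\le2$. In $\mathcal L_2([0,1])$, $\Psi_t$ has norm one and is orthogonal to $\Psi_{t'}$ when $|t-t'|\ge2$.

For every $R\in\{2,4,8,\dots\}$, choose a power of two $T$ with $1\le T\le R/2$ and $T\sim R^{2d\mu}$. Let the parameters range over
$$k_0\in\{R+T,R+3T,\dots,2R-T\},\qquad b\in\tfrac1T\{0,\dots,T-1\},\qquad a\in\tfrac2R\{0,\dots,R-1\}^{d-1},$$
and define
$$\Phi(x)=T^{-1/2}\sum_{k\in\mathbb Z}\omega\Big(\frac{k-k_0}T\Big)\,\mathrm e\big(k(x_d-b)\big)\prod_{i<d}\Psi_{ka_i}(x_i).$$
For each $R$ there are $R^d/2$ such functions, and $|\Phi|\le C\sqrt T$.

*Orthogonality.* Only $k$ with $|k-k_0|<T$ occur, and these lie in $(R,2R)$. So functions with different $(R,k_0)$ have disjoint frequencies in $x_d$. If $(R,k_0)$ agree and $a\ne\tilde a$, then $|ka_i-k\tilde a_i|\ge2$ for some $i$, and the functions are again orthogonal.

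If $a$ agrees as well, the inner product is
$$T^{-1}\sum_k\omega\Big(\frac{k-k_0}T\Big)^2\mathrm e\big(k(\tilde b-b)\big)=\delta_{b\tilde b},$$
as one sees by grouping $k$ into residue classes modulo $T$. Since all frequencies $k$ are positive, the functions $\sqrt2\operatorname{Re}\Phi$ are orthonormal.

*Representation by ridge functions.* The function $\mathrm e(-ty)\Psi_t(y)$ is smooth in $(t,y)$ and $1$-periodic in $t$. Multiply it by a smooth compactly supported function of $y$ equal to one on $[0,1]$. Expand the product in a Fourier series in $t$ and a Fourier integral in $y$. For $t\in\mathbb R^{d-1}$ and $x'\in[0,1]^{d-1}$, this gives
$$\prod_{i<d}\Psi_{t_i}(x_i)=\mathrm e(t\cdot x')\sum_{\nu\in\mathbb Z^{d-1}}\int_{\mathbb R^{d-1}}q_\nu(\xi)\,\mathrm e(\nu\cdot t+\xi\cdot x')\,d\xi,$$
where $q_\nu$ and $\nabla q_\nu$ decay faster than any power of $1+|\nu|+|\xi|$.

Put $t=ka$ and substitute $\xi=k\zeta/R$. On the cube we obtain
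$$\Phi(x)=\sum_\nu\int v_{\nu,\zeta}\big(x_d+(a+\zeta/R)\cdot x'+\nu\cdot a-b\big)\,d\zeta, \tag{11}$$
where
$$v_{\nu,\zeta}(y)=T^{-1/2}\sum_k\omega\Big(\frac{k-k_0}T\Big)\Big(\frac kR\Big)^{d-1}q_\nu\Big(\frac{k\zeta}R\Big)\mathrm e(ky).$$

*Variation.* Write $v=v_{\nu,\zeta}$ and $w=(1+|\nu|+|\zeta|)^{-2d-1}$. The derivative $v'$ has at most $2T$ nonzero Fourier coefficients $c_k$. They satisfy
$$|c_k|\le CRT^{-1/2}w,\qquad|c_{k+1}-c_k|\le CRT^{-3/2}w.$$
Apply the Cauchy–Schwarz inequality with the weight $1+T^2|1-\mathrm e(y)|^2$, whose reciprocal has integral at most $C/T$ over $[0,1]$. By Parseval's identity,
$$\int_0^1|v'|\le CT^{-1/2}\Big(\sum_k|c_k|^2+T^2\sum_k|c_{k+1}-c_k|^2\Big)^{1/2}\le CRT^{-1/2}w.$$
As $v$ has mean zero, the same bound holds for $\sup|v|$.

If an affine function $\ell$ maps the cube onto $[y_0,y_1]$, then
$$v(\ell(x))=v(y_0)+\int_{y_0}^{y_1}v'(y)\,\vartheta(\ell(x)-y)\,dy.$$
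In (11) we have $y_1-y_0\le C(1+|\zeta|)$. So the real part of the integrand has $H_d$-variation at most $CRT^{-1/2}(1+|\zeta|)w$. Summing over $\nu$ and integrating over $\zeta$ gives
$$\|\operatorname{Re}\Phi\|_{H_d}\le CRT^{-1/2}.$$
Enumerate the functions by increasing $R$. Then $n\sim R^d$, and (ii) follows.

(iii) Take $\mu=1/(2d)$. The spectra used for different $R$ are disjoint finite symmetric sets. So the sequence can be completed to an orthonormal basis of trigonometric polynomials, each of finite variation. By (i) and (ii), the number of its elements with variation at most $V$ is of order $V^{2d}$ for large $V$. Order the basis by variation. □

The proof of [11, Theorem 5.2] uses a $d$-slow sequence, for which (1) yields the exponent $2d/(d+2)$ rather than the stated $2d/(d+1)$. Theorem 5.1(i) shows that no uniformly bounded system can close this gap. Part (ii) closes it, and so recovers the entropy bound known from [15] by the method of [11].

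In the plane, four perceptrons per function suffice.

**Example 5.2.** Let $\psi(t)=\vartheta(t)-3\vartheta(t-\frac13)+3\vartheta(t-\frac23)-\vartheta(t-1)$. For $R\in\{1,3,9,\dots\}$ and $p,q\in\{0,\dots,R-1\}$, put
$$f_{R,p,q}(x)=\psi\big(Rx_2-p(1-x_1)-qx_1\big).$$
These functions have $H_2$-variation at most $8$ and squared norm $2/R$.

To check orthogonality, take two distinct ones with scales $R_1\le R_2$. Let $\Psi$ be the compactly supported primitive of $\psi$, and put
$$\Theta(z)=R_1^{-1}\int\Psi(R_1(y+z))\,\psi(R_2y)\,dy.$$
Their inner product is $\int_0^1\Theta'(\ell(t))\,dt$, where $\ell$ is affine with $\ell(0),\ell(1)\in R_2^{-1}\mathbb Z$.

The function $\Theta$ vanishes on this lattice. For $R_1<R_2$ this holds because $\psi$ is orthogonal to affine functions. For $R_1=R_2$ it follows from disjointness of supports and from $\int\Psi\psi=0$. This settles the case of nonconstant $\ell$. Similarly, $\Theta'$ vanishes on the lattice unless $R_1=R_2$ and $z=0$, which settles the constant case. So the functions $f_{R,p,q}/8$ form a $4$-slow orthogonal sequence in $B_1(\|.\|_{H_2})$.

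## 6. Application to nonlinear approximation

Let $\delta_n(G)$ be the worst-case error in approximating elements of $B_1(\|.\|_G)$ by convex combinations of $n$ elements of $G\cup-G$. Suppose that $G$ has power-type covering numbers and that its ball contains $\gamma$-slow orthogonal sets. By [11, Theorem 6.1], $\delta_n(G)\preceq n^{-\tau}$ then implies $\tau\le\frac12+\frac1\gamma$. This restriction can be far from the truth.

**Corollary 6.1.** *The sets constructed for Theorem 3.2 satisfy $\delta_n(G)\sim n^{-1/2-1/\beta}$.*

**Proof.** By Makovoz's theorem [12], if $G$ is covered by $n$ sets of diameter $\varepsilon$, then convex combinations of $O(n)$ elements of $G\cup-G$ achieve the error $O(\varepsilon n^{-1/2})$. This gives the upper bound.

For the lower bound, choose $j$ with $2n\le2^j<4n$, and let $f$ be the average of the elements of $G$ in $X_j$. All its coordinates in the first block of $X_j$ equal $2^{-j-j/\beta}$. Every linear combination of $n$ elements of $G$ vanishes on at least $2^{j-1}$ of these coordinates. So its distance from $f$ is at least $cn^{-1/2-1/\beta}$. □

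For $\gamma=\alpha$, the best choice of orthogonal subsets in [11, Theorem 6.1] gives $\tau\le1+1/\beta$. This exceeds the true exponent by $\frac12$. By Proposition 3.1 and Makovoz's theorem, no set satisfying Theorem 3.2(i) has a larger excess.

## 7. Discussion

For half-spaces, orthogonal subsets determine the order of the entropy, provided that unbounded orthonormal systems are admitted. For general hulls of maximal entropy, their exponent can be anywhere between $2\beta/(\beta+2)$ and $\beta$. In the examples showing this, the generators become orthogonal after a projection. So bounds based only on the least eigenvalue of a Gram matrix, as in [15], remain effective for them.

Three questions remain. The exact worst-case exponent in Theorem 3.3 is not determined; for $\gamma\ge3/2$ it lies in $[\gamma_-,\gamma_+]$. Our counterexamples are abstract sets, and we do not know how much of the loss can occur for classes of finite VC-dimension. Finally, we do not know whether Example 5.2 has an analogue for $d\ge3$ with a bounded number of perceptrons per function.
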